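# On continuous rankings of Graver test sets that avoid zig-zagging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that test vectors are ranked by a continuous function of their direction, and that the best applicable one is always followed as far as possible. The function may depend on the cost vector, but not on the matrix or the current solution, and it is defined for any number of additional variables of cost zero. We determine which such rankings avoid zig-zagging. If two simple inequalities hold and ties are broken suitably, the number of steps in LP and IP is bounded in terms of the matrix alone. Otherwise, in dimension at most three and however ties are broken, there is an LP on which the method never stops, and there are IPs on which the number of steps is linear in the right-hand side. Consequently, the weighted 1-norms are the only norms for which steepest descent along circuits always terminates. Every other norm, including the Euclidean one, can lead to a non-optimal limit.

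**AMS classification:** 90C05, 90C10

**Keywords:** Graver test sets, circuits, augmentation, zig-zagging, steepest descent

## 1 Introduction

We study problems $\min\{c^\intercal z : Az=b,\ z\in\mathbb X_{\ge0}\}$ with rational data, where $\mathbb X=\mathbb R^n$ (LP-case) or $\mathbb X=\mathbb Z^n$ (IP-case). All matrices, including those we construct, satisfy $\ker(A)\cap\mathbb R^n_{\ge 0}=\{0\}$, so feasible regions are bounded. The *dimension* of a problem is that of $\ker(A)$.

Write $u\sqsubseteq v$ if $u^{(j)}v^{(j)}\ge0$ and $|u^{(j)}|\le|v^{(j)}|$ for all components. The Graver test set $G$ consists in the LP-case of the circuits, that is, the primitive integer kernel vectors of minimal support. In the IP-case it consists of the $\sqsubseteq$-minimal non-zero integer kernel vectors, which include the circuits. In both cases $G$ is finite and has the *positive sum property*: each non-zero $h\in\ker(A)\cap\mathbb X$ is a sum of vectors $\alpha_ig_i\in\mathbb X$ with $g_i\in G$, $\alpha_i>0$ and $\alpha_ig_i\sqsubseteq h$ [6, 7].

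A vector $g$ is *improving* if $c^\intercal g>0$. An improving $g\in G$ is *applicable* at $z$ if $z-\alpha g$ is feasible for some $\alpha>0$. A feasible solution is optimal exactly if nothing is applicable.

Hemmecke [7] showed that steps of maximal length along circuits may zig-zag to a non-optimal point, and he prevented this by a two-phase procedure. It would be simpler to sort $G$ once, independently of $b$, and always to use the first applicable vector. We ask which ways of sorting achieve this.

Regard $\mathbb R^n$ as a subspace of $\mathbb R^{n+1}$ by appending a zero, and put $E:=\bigcup_n\mathbb R^n$. A rational cost vector $c\in E\setminus\{0\}$ thus gives cost zero to all further variables.

**Definition 1** *(Score, run)*

A **score** for $c$ is a real function $\sigma$ on the improving vectors of $E$ with $\sigma(\alpha g)=\sigma(g)$ for $\alpha>0$. We put $\sigma(g):=-\infty$ if $g$ is not improving. The score is **continuous** if it is continuous on the improving vectors of each $\mathbb R^n$.

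A **run** is a sequence of feasible solutions $z_{k+1}=z_k-\alpha_kg_k$, where $g_k$ has the largest score among the vectors applicable at $z_k$ and $\alpha_k$ is maximal. It ends only when nothing is applicable.

To break ties, call a component of $z$ *small* if it is zero (LP-case), or less than the largest absolute value $M$ of an entry in $G$ (IP-case). A vector is *inner* at $z$ if it vanishes on all small components. A run is *careful* if it takes an inner vector whenever one of the applicable vectors of largest score is inner.

**Definition 2** *(Admissible score)*

A score is **admissible** if

- (S1) $\sigma(u+v)\ge\min\{\sigma(u),\sigma(v)\}$ for all $u,v\in E$, and
- (S2) $\sigma(u+v)\le\max\{\sigma(u),\sigma(v)\}$ for all $u,v$ in a common closed orthant.

Constant scores are admissible, and their careful LP-runs are the runs of the two-phase procedure. The score $c^\intercal g/\|g\|_1$ is admissible too. Our main result shows how far these two rules can be generalized.

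**Theorem 1** *(Dichotomy)*

*Let $\sigma$ be a continuous score.*

1. *If $\sigma$ is admissible, then every careful run, in LP and in IP, reaches an optimal solution within a number of steps that is bounded in terms of $A$ alone.*
2. *If $\sigma$ is not admissible, then both of the following exist.*
   - *(a) A matrix $A$ with $\dim\ker(A)\le3$ and, for each integer $R\ge1$, a right-hand side of norm $O(R)$ with a feasible solution from which every IP-run has at least $R$ steps.*
   - *(b) An LP of dimension at most three with a rational feasible solution from which every run is infinite. If $\sigma$ satisfies (S1), this run is unique and its limit is not optimal.*

Section 2 proves part 1 and describes the level sets of continuous admissible scores. Section 3 constructs the examples for part 2. In Section 4 we deduce the result on norms and prove a counterpart for network flows that needs no continuity.

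Let us place these results among earlier work. Edmonds and Karp [4] bounded the number of shortest augmenting paths in a network, and Goldberg and Tarjan [5] did so for cycles of minimum mean cost. Bland extended the former result to steepest descent in the 1-norm for general LPs; see the account in [2]. De Loera, Hemmecke and Lee [2] proved that this rule takes at most $|G|$ steps in LP and IP. Our proof of part 1 combines their device of adding up steps and decomposing the sum with the zero patterns of [7, Proposition 1].

These results concern particular rules. We know of no earlier converse. Nor do we know of an earlier non-terminating example for the Euclidean norm, which is the customary norm for steepest edges in the simplex method (compare [3]). Our examples build on the zig-zag of [7] and on the network with one arc of capacity one from [4].

Rules that depend on the current solution, such as greatest improvement [2, 3], are outside our scope. So is Dantzig's rule for primitive integer circuits, whose score is discontinuous.

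## 2 Admissible scores

### 2.1 Termination

The *pattern* of a feasible solution $z$ is its sign vector in the LP-case, and the vector with components $\min\{z^{(j)},M\}$ in the IP-case. There are at most $\Pi$ patterns, where $\Pi=2^n$ and $\Pi=(M+1)^n$, respectively.

The pattern determines the set of applicable vectors, and this set can only shrink if the pattern decreases componentwise. Every improving inner vector of $G$ is applicable.

Call a step *inner* if it uses an inner vector, and *outer* otherwise. An inner step leaves the small components unchanged and, being maximal, creates a new one. Hence there are at most $n$ consecutive inner steps. Moreover, the step after an inner step cannot have a larger score.

**Lemma 1** *Let $\sigma$ be admissible. If two outer steps of a careful run start from the same pattern, then an outer step of smaller score lies between them.*

**Proof.** Let the steps start at $z_r$ and $z_t$ with $r<t$. They have the same score $\lambda$.

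Suppose that $g_r,\dots,g_{t-1}$ all have score at least $\lambda$. Then $h:=z_r-z_t$ has $\sigma(h)\ge\lambda$ by (S1). The positive sum property and (S2) give some $g\in G$ with $\operatorname{supp}(g)\subseteq\operatorname{supp}(h)$ and $\sigma(g)\ge\lambda$. Since the patterns agree, $h$ vanishes on the small components of $z_r$. So $g$ is inner and applicable at $z_r$, and a careful run would not have made an outer step there.

Thus some step $s$ with $r<s<t$ has score less than $\lambda$. So does the first outer step from $s$ onwards, which therefore comes before step $t$. $\square$

**Proof of Theorem 1, part 1.** Consider a stretch of the run whose outer steps start from at most $k$ different patterns. By Lemma 1, one of these patterns with lowest score occurs at only one outer step of the stretch. Cutting there and using induction on $k$, we find at most $2^k-1$ outer steps. The whole run therefore has fewer than $(n+1)2^\Pi$ steps. $\square$

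### 2.2 Level sets

**Definition 3** *(Splitting cone)*

An open convex cone $C\subseteq\mathbb R^n$ with $0\notin C$ is **splitting** if, for $u,v$ in a common closed orthant, $u+v\in C$ implies $u\in C$ or $v\in C$. A coordinate axis is **essential** if $C$ is not invariant under translation along it.

A continuous score is admissible if and only if all level sets $\{g\in\mathbb R^n:\sigma(g)>\lambda\}$, $\lambda\in\mathbb R$, are splitting cones. For a box $B$, that is, a product of compact intervals, put
$$C(B):=\{g: y^\intercal g>0\text{ for all }y\in B\}.$$
This cone is splitting, because $\min_{y\in B}y^\intercal g$ is concave and is linear on each orthant. There are almost no other examples.

**Theorem 2** *(Structure of splitting cones)*

*Every splitting cone with at least four essential axes is of the form $C(B)$.*

Apart from level sets that depend on at most three variables, a continuous admissible score therefore ranks vectors by the boxes of cost vectors over which they remain improving. For the 1-norm these boxes are $c+[-\lambda,\lambda]^n$.

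**Proof.** Let $\overline C$ be the closure of $C$, so that $C+\overline C\subseteq C$. Call a signed unit vector *positive* if it lies in $C$, *negative* if it lies outside $\overline C$, and *neutral* otherwise. An axis is essential exactly if it carries a negative vector. The opposite of a positive vector is negative. By splitting, every closed orthant that meets $C$ contains a positive vector. After changing signs, let $e_1,\dots,e_k$ be the positive vectors, where $k\ge1$.

*Step 1: each closed orthant $O$ meeting $C$ has a linear form $\ell_O$ with $C\cap O=\{g\in O:\ell_O(g)>0\}$.*

The cones $C\cap O$ and $O\setminus C$ are convex and disjoint. So some linear form $\ell\ne0$ is non-negative on the first and non-positive on the second. If $\ell(w)<0$ for some $w\in O$, then $\ell$ is positive on $C\cap O$, since small multiples of $w$ can be added without leaving this set. We then take $\ell_O=\ell$.

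Otherwise $\ell$ is positive on the interior of $O$, whence $O\subseteq\overline C$. Then $g\in O$ lies in $C$ exactly if it has a non-zero component along a positive vector of $O$. We take the sum of these components as $\ell_O$.

For $p\in C\cap O$, a unit vector $e\in O$ lies in $\overline C$ exactly if $p+\tau e\in C$ for all $\tau>0$. Hence $\ell_O(e)$ is positive, zero or negative according as $e$ is positive, neutral or negative.

*Step 2: the forms fit together.*

For $i\le k$ and negative $q\ne-e_i$, let
$$t_i(q):=\inf\{\tau>0:\tau e_i+q\in C\}=-\ell_O(q)/\ell_O(e_i),$$
where $O$ is any orthant containing $e_i$ and $q$.

Fix distinct $i,j\le k$. If $q$ lies on neither of their axes, then $t_i(q)/t_j(q)=\ell_O(e_j)/\ell_O(e_i)$ for any $O$ containing $e_i,e_j,q$. Two such vectors $q$ on different axes lie in a common orthant with $e_i,e_j$ and so give the same quotient. At least two essential axes are available. Therefore the quotient is a number $\rho_{ij}$ independent of $q$. For distinct $i,j,l\le k$, choosing $q$ on a fourth essential axis shows that $\rho_{ij}\rho_{jl}=\rho_{il}$.

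Put $\omega(e_1):=1$ and $\omega(e_j):=\rho_{1j}$ for $2\le j\le k$. For negative $q$, the number $\omega(q):=-t_i(q)\omega(e_i)$ is then independent of $i$. The only negative vector not covered is $-e_1$ when $k=1$, and we give it the weight $-1$. Neutral vectors get weight $0$.

Let $\varphi$ be the function that extends $\omega$ linearly to each orthant. If $O$ contains both a positive and a negative vector, then $\varphi$ is a positive multiple of $\ell_O$ on $O$. If $O$ contains a positive but no negative vector, both are non-negative on $O$ and have the same zeros. On the remaining orthants $\varphi\le0$. Thus $C=\{g:\varphi(g)>0\}$.

*Step 3: $\omega(e_j)+\omega(-e_j)\le0$ for all $j$.*

This is clear if $j>k$ or $k=1$. Otherwise take another positive vector $e_i$ and a negative $q$ on a third axis. For small $\varepsilon>0$ choose $\alpha,\beta>0$ with
$$\varphi(e_j+\alpha q)=\varphi(-e_j+\beta e_i)=\varepsilon.$$
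The sum of these two vectors lies in $C$, so
$$0<\varphi(\alpha q+\beta e_i)=2\varepsilon-\omega(e_j)-\omega(-e_j).$$
Letting $\varepsilon\to0$ gives the inequality.

It follows that $\varphi(g)=\min_{y\in B}y^\intercal g$ for $B=\prod_j[\omega(e_j),-\omega(-e_j)]$. $\square$

Three essential axes would not suffice. Define $C\subseteq\mathbb R^3$ by $y^\intercal g>0$ for the six cyclic shifts $y$ of $(1,2,3)$ and $(2,3,6)$. On the orthant $(+,-,-)$ the inequality for $(1,2,3)$ implies the others, and on $(+,+,-)$ the one for $(2,3,6)$ does. By cyclic symmetry $C$ is splitting. With indices modulo 3, the vector $e_i-\tau e_j$ leaves $C$ at $\tau=1/2$ if $j=i+1$, and at $\tau=1/3$ if $j=i-1$. For a box $\prod[a_i,b_i]$ these thresholds would be $a_i/b_j$, and the two cyclic products would agree.

## 3 Construction of zig-zagging examples

### 3.1 Common pattern

In this section $\sigma$ is continuous and not admissible.

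**Lemma 2** *For some $m$ with $c\in\mathbb R^m$ there are $u,v\in\mathbb Z^m$ for which one of the following holds.*

- *Type I. Both vectors are improving, and $\sigma(u+v)<\min\{\sigma(u),\sigma(v)\}$.*
- *Type II. They lie in a common closed orthant, $u$ and $u+v$ are improving, and*
$$\sigma(su+tv)<\sigma(u+v)\qquad\text{whenever }\min\{s,t\}\le0. \tag{1}$$

*If (S1) holds, then type II occurs.*

**Proof.** A violation of (S1) involves only improving vectors and survives small perturbations. Passing to rational vectors and clearing denominators gives type I.

Now let (S1) hold, and let $u,v$ in an orthant $O$ violate (S2). Then $u+v$ is improving, and we may assume that $u$ is too. Perturb both to rational vectors of $O$. If $v$ is not improving, do so within the rational cone $\{v\in O:c^\intercal v\le0\}$. The violation survives, and we clear denominators.

The proof of (1) is symmetric in $u$ and $v$, so let $t\le s$ and $t\le0$. If $s=t$, the vector is not improving. If $s>t=0$, its score is $\sigma(u)<\sigma(u+v)$. In the remaining case apply (S1) to
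$$(s-t)u=(su+tv)+|t|(u+v).$$
Since $\sigma(u)<\sigma(u+v)$, this gives $\sigma(su+tv)\le\sigma(u)$. $\square$

We describe all examples by their kernels. The parameters are $p=(s,t)$ for type I and $p=(x,s,t)$ for type II. For a positive integer $D$ let
$$L(p):=\bigl(D(su+tv),\,Y(p)\bigr),$$
with $Y$ taken from the following table. The positive integer $q$ is chosen in Section 3.3.

| | Type I | Type II |
|---|---|---|
| IP | $(s-t,\ t-s,\ s,\ -t)$ | $(x,\ -x,\ x+s,\ x-s,\ x+t,\ x-t)$ |
| LP | $((q+1)s-qt,\ (q+1)t-qs,\ s,\ -t)$ | $(t+3x,\ t-3x,\ -t-x,\ t-x,\ s+t+2x,\ 2x-s-t)$ |

Let $A$ be a rational matrix whose kernel is the image of $L$. In all four cases $Y(p)\ge0$ forces $p=0$. So $L$ is injective and $A$ meets our boundedness assumption. We call the components $m+1$ and $m+2$ the *walls*.

The following facts will be used.

- For $p\neq 0$, the vector $L(p)$ is a multiple of a circuit exactly if the component forms of $L$ that vanish at $p$ have rank one less than the number of parameters.
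- In the IP-case, $L(p)$ is integral exactly if $p$ is.
- Changing $D$ affects neither supports nor $\sqsubseteq$. So the finitely many rays of parameters that belong to test vectors do not depend on $D$.
- $L(p)$ is improving exactly if $su+tv$ is. In that case $\sigma(L(p))\to\sigma(su+tv)$ as $D\to\infty$.

We may therefore fix $D$ so large that every strict inequality between values $\sigma(su+tv)$ of test vectors also holds for their actual scores.

### 3.2 IP-case

**Proof of Theorem 1, part 2(a).** Put $g_+:=L(1,0)$ and $g_-:=L(0,1)$ for type I, and $g_\pm:=L(\pm1,1,1)$ for type II. These are improving circuits and hence belong to $G$. Their entries on the walls are $\pm(1,-1)$.

We claim that both have a larger score than any improving $L(p)\in G$ that vanishes on the walls. For type I such a vector has $s=t>0$, and Lemma 2 applies. For type II it has $x=0$. If $s,t\ge1$, then $L(0,1,0)\sqsubseteq L(0,s,t)$, because $u$ and $v$ lie in a common orthant. This contradicts minimality. Hence $\min\{s,t\}\le0$, and (1) applies.

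Let $z_0$ have the entries $(1,0)$ on the walls and $RM$ elsewhere, and put $b:=Az_0$. Every feasible solution has wall entries $(1,0)$ or $(0,1)$. As long as all other entries are at least $M$, one of $g_+,g_-$ is applicable. By the claim, the chosen vector is then non-zero on the walls, which forces step length $1$. Such a step changes each entry by at most $M$. So there are at least $R$ steps. $\square$

This order of growth is the largest possible. For fixed $A$ and $c$, the cost varies by $O(\|b\|)$ over the feasible region, and every step gains at least a fixed positive amount. The simple termination argument of [7, Section 4.1] is thus sharp, up to a constant factor, for every continuous score that is not admissible.

### 3.3 LP-case

Let $\bar z$ have zeros on the walls and a large positive integer in every other component, and put $b:=A\bar z$. We identify $p$ with the point $\bar z+L(p)$. On any prescribed bounded set of parameters we can keep all components except the walls positive.

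**Proof of Theorem 1, part 2(b), type I.** Let $y_1,y_2$ be the two wall forms. The cone $W:=\{p:y_1(p),y_2(p)\ge0\}$ is generated by $(q+1,q)$ and $(q,q+1)$, so its non-zero elements are improving. Before fixing $D$, choose $q$ so large that
$$\sigma(su+tv)<\min\{\sigma(u),\sigma(v)\}\qquad\text{for all }(s,t)\in W\setminus\{0\}.$$
Start at $p_0=(q+1,q)$. The points of $W$ that cost no more than $p_0$ form a triangle. Choose $\bar z$ so that only the walls can vanish on it.

Suppose that the current point has $y_1>0$ and $y_2=0$. The circuit with parameter $(1,0)$ is applicable, so the parameter $p$ of the chosen circuit is not in $W$. It is not in $-W$ either, because the circuit is improving. Applicability gives $y_2(p)\le0$. Together these facts imply $y_1(p)>0>y_2(p)$.

Hence the step ends at a point with $y_1=0$ and $y_2>0$. There the same argument applies with the circuit of parameter $(0,1)$. So no run ends. $\square$

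**Proof of Theorem 1, part 2(b), type II.** We first find the circuits with $s,t>0$. None of the first $m$ component forms vanishes at such a parameter, unless it is identically zero. So two components of $Y$ must vanish. For $x=0$ none does. For $x\ne0$ there are three candidates, given by
$$t=3|x|,\qquad t=|x|,\qquad s+t=2|x|.$$
The first equation excludes both others. Hence $s=t=|x|$, and up to scaling these circuits are $g_\pm:=L(\pm1,1,1)$. By (1), both have a larger score than every other circuit. Their wall entries are $(4,-2)$ and $(-2,4)$.

Now let
$$p_k:=2^{-k}\bigl((-1)^k,3,3\bigr),\qquad\text{so that}\qquad p_k-p_{k+1}=3\cdot2^{-k-1}\bigl((-1)^k,1,1\bigr).$$
The wall entries of $p_k$ are $2^{-k}(6,0)$ for even $k$ and $2^{-k}(0,6)$ for odd $k$. Choose $\bar z$ so that all other entries are positive. Exactly one of $g_+,g_-$ is applicable at $p_k$, and its maximal step leads to $p_{k+1}$.

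So the run from $p_0$ is unique and converges to $\bar z$. The vector $L(0,1,0)$ is improving and vanishes on the walls. Therefore $\bar z$ is not optimal. $\square$

Every infinite LP-run converges, since it uses finitely many improving directions and its total gain is finite. Dimension three is needed for the limit to be non-optimal. Near a non-optimal boundary point of a polygon, all boundary points of higher cost lie on one edge. A maximal step along an edge ends at a vertex, and no vertex is visited twice.

Continuity cannot be omitted from part 2(b). Let $c=(1,1)$, and let $\sigma$ be $1$ on the ray of $(1,1)$ and $0$ on all other improving vectors. Then (S2) fails. But in the LP-case $(1,1)$ is inner whenever it is applicable, so each careful run is a run of the two-phase procedure and is finite.

## 4 Steepest descent

### 4.1 General matrices

A *length function* is a positively homogeneous function $N$ on $E$ that is positive outside the origin and continuous on each $\mathbb R^n$. It need not be convex or symmetric. Steepest descent with respect to $N$ uses the score $c^\intercal g/N(g)$.

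**Corollary 1** *Steepest descent with respect to a length function $N$ is admissible for all $c$ if and only if*
$$N(g)=\sum_j\Bigl(a_j\max\{g^{(j)},0\}+b_j\max\{-g^{(j)},0\}\Bigr) \tag{2}$$
*with positive constants $a_j,b_j$. For every other length function there is a three-dimensional LP with a starting point from which every run converges to a non-optimal point.*

**Proof.** If (2) holds, the level set for $\lambda\ge0$ is $C(B)$ with $B=\prod_j[c^{(j)}-\lambda a_j,\,c^{(j)}+\lambda b_j]$. Negative $\lambda$ give the same set as $\lambda=0$. So the score is admissible.

If (2) fails, there are linearly independent $u,v$ in a common orthant with $N(u+v)\ne N(u)+N(v)$. Choose a real vector $c$ with $c^\intercal u=N(u)$ and $c^\intercal v=N(v)$. Then $\sigma(u)=\sigma(v)=1\ne\sigma(u+v)$. This violates (S1) or (S2), and the violation persists for a nearby rational $c$.

For type II, Section 3.3 gives the required LP. For type I it gives a two-dimensional LP on which all runs from some point are infinite. As in the example of [7], append two variables with sum $1$, starting values $(1,0)$ and costs $(\eta,0)$. The only new circuits are $\pm(0,\dots,0,1,-1)$. For small rational $\eta>0$ the improving one has a smaller score than all old improving circuits. It is never used, so the limit is not optimal. $\square$

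For the $p$-norm with $1<p\le\infty$, the failure occurs for *every* $c\ne0$. Condition (S1) follows from the triangle inequality. Take an improving signed unit vector $e$ and two distinct indices $i,j$ of cost zero. Then $u=e+2e_i$ and $v=e+2e_j$ violate (S2), since $\|(1,1,1)\|_p<\|(1,2)\|_p$.

**Zig-zagging example for the Euclidean norm**

Take $c=(1,1)$, $u=e_1$, $v=e_2$ and $D=5$. We minimize $z^{(1)}+z^{(2)}$ subject to $Az=b$, $z\in\mathbb R^8_{\ge0}$, where
$$A=\begin{pmatrix}0&2&-5&-5&0&0&0&0\\0&0&2&1&3&0&0&0\\0&0&1&2&0&-3&0&0\\0&0&0&0&2&2&1&1\\2&2&0&0&0&0&-5&5\end{pmatrix},\qquad b=\begin{pmatrix}10\\15\\-15\\30\\20\end{pmatrix}.$$
The circuits
$$g_+=(5,5,4,-2,-2,0,4,0),\qquad g_-=(5,5,-2,4,0,2,0,-4)$$
have score $10/\sqrt{90}>1$. By Section 3.3, any other circuit has at most one positive entry among its first two, so its score is at most $1$. The run
$$(20,20,6,0,1,7,13,1)\to\left(\tfrac{25}2,\tfrac{25}2,0,3,4,7,7,1\right)\to\left(\tfrac{35}4,\tfrac{35}4,\tfrac32,0,4,\tfrac{11}2,7,4\right)\to\cdots$$
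never meets a tie. It converges to $(5,5,0,0,5,5,5,5)$, which has cost $10$. The feasible solution $(0,5,0,0,5,5,4,6)$ has cost $5$.

### 4.2 Networks

A version of Corollary 1 holds even for network matrices. Consider circulations in a loopless directed multigraph, with integer costs and integer lower and upper bounds on the arcs. The test vectors are the oriented cycles $Z$, which may traverse arcs in either direction. Let $\gamma(Z)$ be the gain per unit of flow sent around $Z$, and let $|Z|$ be its number of arcs. For an arbitrary function $f:\{2,3,\dots\}\to\mathbb R_{>0}$ we use the score $\gamma(Z)/f(|Z|)$. The rule of [5] is $f(k)=k$.

**Theorem 3** *(Cycle cancelling)*

1. *Suppose that there is no $\kappa>0$ with*
$$\kappa(k-2)\le f(k)\le\kappa k\qquad\text{for all }k\ge3. \tag{3}$$
*Then there is a graph with fixed costs such that, for bounds $[0,1]$ on one arc and $[-R,R]$ on all others, every run from the zero circulation has at least $R$ steps.*
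2. *If $f(k)=k-a$ with $0\le a<2$, then no run uses a cycle twice. So neither additive constant in (3) can be improved.*

**Proof.** For part 1 it suffices to find an arc $e$ and two improving cycles that traverse $e$ in opposite directions and beat all cycles avoiding $e$. As in Section 3.2, each of the first $R$ steps then uses $e$ and has length $1$.

Suppose that $f(i+j-2)>f(i)+f(j)$ for some $i,j\ge2$. Join the ends of $e$ by two internally disjoint paths with $i-1$ and $j-1$ arcs. Orient the two cycles through $e$ oppositely on $e$, and give them the gains $f(i)$ and $f(j)$. Both have score $1$. The only other improving cycle is their sum, and its score is less than $1$. A small perturbation and scaling make the costs integral.

Suppose next that $f(rk+1)<rf(k)$ for some $k\ge3$ and $r\ge1$. Take nodes $s_0,\dots,s_r$. For each $i=1,\dots,r$, join both $s_{i-1}$ and $s_i$ to two new nodes $p_i,q_i$, and add a path from $p_i$ to $q_i$ with $k-2$ arcs and total gain $1$. Let $e$ join $s_r$ to $s_0$. All arcs outside the added paths have cost zero. Improving cycles that avoid $e$ have score $1/f(k)$. In each direction through $e$ there is a cycle with the larger score $r/f(rk+1)$.

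If neither construction applies, then $j\mapsto f(j+2)$ is subadditive. By Fekete's lemma, $f(j+2)/j$ converges to its infimum $\kappa$, which gives the lower bound in (3). Also $0<f(k)\le\lim_r f(rk+1)/r=\kappa k$ for $k\ge3$. So (3) holds.

For part 2, let $Z$ be chosen with score $\lambda$. Suppose that a cycle $Z'$ of score at least $\lambda$ is applicable after this step but not before. Every arc that blocked $Z'$ is traversed by $Z$ in the opposite direction and cancels in $Z+Z'$. Hence $Z+Z'$ is a sum of cycles $Z_1,\dots,Z_r$ in its own orthant, none of which was blocked before the step. Here $r\ge1$, since the total gain is positive. Their lengths add up to at most $|Z|+|Z'|-2$, so
$$\gamma(Z)+\gamma(Z')=\sum_i\gamma(Z_i)\le\lambda\bigl(|Z|+|Z'|-2-a\bigr)<\lambda\bigl(f(|Z|)+f(|Z'|)\bigr).$$
This contradicts the scores of $Z$ and $Z'$.

Thus a step unblocks only cycles of strictly smaller score. The scores along a run never increase, and a cycle that has been used stays blocked. $\square$

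In particular, among the functions $f(k)=k^\theta$, only $\theta=1$ gives a bound independent of the capacities on every network.

## 5 Conclusions

The two-phase procedure and steepest descent in the 1-norm terminate for a common reason, expressed by (S1) and (S2). Among continuous scores this reason is also necessary. A single violation yields an endless zig-zag in LP, and a number of steps exponential in the encoding length of $b$ in IP, in dimension at most three.

Two questions remain open. The bound in Section 2.1 is far larger than the bound $|G|$ known for the 1-norm, and we do not know the true worst case over all admissible scores. We also do not know exactly which functions satisfying (3) give a bound independent of the capacities.
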